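# Which Networks of Passivity-Short Agents Admit a Distributed Synchronisation Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider well-posed heterogeneous agents with sector-bounded diffusive couplings and a shortage of relative passivity on every link. A distributed condition lets each node inspect its neighbourhood of radius $R$ and use arbitrary multipliers. It has no access to identifiers, a leader or the network size, and it must be correct on every network. We prove that such a condition can certify synchronisation on a given graph, for some choice of parameters, if and only if the fundamental group of the graph modulo its cycles of length at most $2R+1$ has property $(\tau)$. For equal shortages, we determine the gain threshold in the limit of vanishing heterogeneity. Rings with more than $2R+1$ nodes cannot be certified at any gain, and certifiability of a general graph is undecidable. Every certifiable planar graph is certified, for suitable parameters, by one explicit system of local matrix inequalities. Goodwin oscillators illustrate the results.

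## I. Introduction

Many networked systems synchronise only when their coupling is strong enough. Biochemical oscillators are a standard example [1]. Differences between their trajectories can grow, and the links must compensate for this shortage of incremental passivity.

The usual criterion compares the shortage with the algebraic connectivity of the graph; see [2] for identical agents and [3] for heterogeneous ones. Algebraic connectivity is a global quantity, which has prompted a search for *distributed* conditions. Such conditions are available for input-feedforward passive agents [4]. For a shortage of output-feedback type, Su, Carrasco, Esnaola and Su [5] derived one from dissipativity inequalities between neighbours. It requires adjacent nodes to share many of their neighbours, and it already fails on a path with five nodes.

This raises the question of what *any* distributed condition can achieve. We answer it for well-posed agents in the model of [5], and for conditions that use neither identifiers nor global information.

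- Theorem 1 characterises the graphs on which some choice of parameters can be certified. It also identifies the quantity that replaces algebraic connectivity.
- Theorem 2 shows that this class of graphs is not recursively enumerable. No condition whose feasibility can be confirmed algorithmically reaches all of it.
- Theorem 3 shows that explicit local linear matrix inequalities (LMIs) reach all of its planar members.

Several tools come from other fields. That anonymous nodes cannot distinguish a graph from its covers is due to Angluin [6], and the converse device of storing a description of the graph appears in [7], [8]. Covers that preserve short cycles are used for graph exploration in [9] and for graph decomposition in [10]. Local certification of a leader in graphs without holes is studied in [11], [12]. The link between property $(\tau)$ and spectral gaps of covers is classical [13]. Our LMIs follow the sum-of-squares approach to spectral gaps of Żuk [14] and Ozawa [15]. Zhu [16] determines which triangulated surfaces can be *weighted* to have large local spectral gaps, whereas the last part of Theorem 3 holds for every weighting. To our knowledge, the graphs admitting a distributed synchronisation condition have not been characterised before.

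We write $\mathbf L_{2e}$ for the locally square-integrable signals on $[0,\infty)$, with $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $\bar f$ is the mean of a function $f$ on a finite set.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Graphs are finite, simple and connected, with at least two nodes. Let $\mathcal G$ have node set $\mathcal N=\{1,\dots,n\}$, arbitrarily oriented edges $e_1,\dots,e_p$ and incidence matrix $D=[d_{ik}]$. The set $\mathcal E_i$ indexes the edges at node $i$.

Fix an integer $R\ge1$. The ball $B_R(i)$ is the subgraph induced by the nodes within distance $R$ of $i$. A cycle is *short* if it has at most $2R+1$ edges, so it lies in the ball of each of its nodes. Every cycle $C$ has a signed indicator vector $\chi_C\in\ker D$. The graph has a *hole* if the vectors of its short cycles do not span $\ker D$.

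Let $\Pi_R(\mathcal G)$ be the fundamental group of the space obtained by attaching a disc to each short cycle. Given a spanning tree, this group has generators $s_1,\dots,s_p$. Its relators are the $s_k$ of the tree edges and the words read along short cycles. Passing to the abelianisation shows that $\mathcal G$ has a hole if and only if $\Pi_R(\mathcal G)$ maps onto $\mathbb Z$.

The group has *property $(\tau)$* if there is $c>0$ such that

$$
\sum_{k=1}^p\sum_{a\in\Omega}\big(f(as_k)-f(a)\big)^2\ \ge\ c\sum_{a\in\Omega}\big(f(a)-\bar f\big)^2 \tag{1}
$$

for every transitive action on a finite set $\Omega$ and every $f:\Omega\to\mathbb R$. This does not depend on the generating set. It holds for finite groups and for groups with Kazhdan's property (T) [13]. It fails if the group maps onto $\mathbb Z$, since $\Omega=\mathbb Z/N\mathbb Z$ and $f(a)=\cos(2\pi a/N)$ force $c=O(N^{-2})$.

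A graph $\mathcal H$ is an *$R$-cover* of $\mathcal G$ if some map $\varphi:\mathcal H\to\mathcal G$ takes each ball $B_R(x)$ isomorphically onto $B_R(\varphi(x))$. For an action as above, let $\mathcal G_\Omega$ have node set $\mathcal N\times\Omega$, with $(i,a)$ adjacent to $(j,as_k)$ for each $e_k=(i,j)$. The following fact is standard; compare [9], [10].

**Proposition 1.** *Up to isomorphism, the $R$-covers of $\mathcal G$ are the graphs $\mathcal G_\Omega$.*

*Proof.* By covering space theory, the $\mathcal G_\Omega$ are the finite connected coverings in which all lifts of short cycles are closed. Every $R$-cover has this property.

Conversely, the fundamental cycles of a breadth-first tree of $B_R(i)$ are short. In $\mathcal G_\Omega$, each component of the preimage of $B_R(i)$ therefore maps isomorphically onto $B_R(i)$. The component containing a lift $x$ of $i$ is $B_R(x)$. ∎

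### B. Problem Formulation

As in [5], node $i$ carries a causal operator $G_i:\mathbf L_{2e}\to\mathbf L_{2e}$, and the network is

$$
y_i=G_iu_i,\qquad U=-DV,\qquad v_k=\vartheta_k(X_k),\qquad X=D^\top Y+W. \tag{2}
$$

Here $U,Y,V$ stack the signals $u_i,y_i,v_k$, and $W\in\mathbf L_{2e}^p$ is the link disturbance.

**Assumption 1.** Each $\vartheta_k:\mathbb R\to\mathbb R$ satisfies $\vartheta_k(0)=0$ and $0<\underline\alpha_k\le\vartheta_k(x)/x\le\overline\alpha_k<\infty$ for $x\ne0$.

**Assumption 2.** For each $e_k=(i,j)$ there are $\nu_k\le0$, $\gamma_k<0$ and $\beta_k\in\mathbb R$ such that, for all $u,v\in\mathbf L_{2e}$ and $T\ge0$,

$$
\langle u-v,G_iu-G_jv\rangle_T\ge\nu_k\big(\|u\|_T^2+\|v\|_T^2\big)+\gamma_k\|G_iu-G_jv\|_T^2+\beta_k. \tag{3}
$$

**Assumption 3.** For each $i$, $c>0$ and $a\in\mathbf L_{2e}$, the equation $a+z=G_i(-cz)$ has a solution $z\in\mathbf L_{2e}$.

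The first two assumptions are those of [5], restricted to the shortage case $\gamma_k<0$. The third is well-posedness under proportional feedback, and it holds for globally Lipschitz state-space models without feedthrough.

A *specification* $\mathcal S$ is a graph with data $(\nu_k,\gamma_k,\underline\alpha_k,\overline\alpha_k)$ on its edges. It is *synchronising* if, for all agents and couplings satisfying Assumptions 1–3 with these data, there are $\rho,\epsilon\geq0$ such that every $\mathbf L_{2e}$ solution of (2) obeys

$$
\|D^\top Y\|_T\le\rho\|W\|_T+\epsilon\qquad\text{for all }T\ge0. \tag{4}
$$

**Definition.** A *rule of radius $R$* is a test applied at every node. Each node may carry an arbitrary object, called its *multiplier*. The outcome at $i$ depends only on the isomorphism class of $B_R(i)$, rooted at $i$ and labelled by its data and multipliers.

The rule *accepts* $\mathcal S$ if some choice of multipliers makes every node pass. It is *valid* if every specification it accepts is synchronising. A graph is *$R$-certifiable* if some valid rule of radius $R$ accepts some specification on it.

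The condition of [5] is a rule of radius one, with node degrees and sums of indices as multipliers. Quantities attached to edges or short cycles can also be stored at nodes. To index them, let the multipliers contain names, which the rule checks to be distinct within each ball.

Let $\underline\Lambda=\operatorname{diag}\{\underline\alpha_k\}$, $\overline\Lambda=\operatorname{diag}\{\overline\alpha_k\}$ and $L=D\underline\Lambda D^\top$. Write $\lambda_2(\mathcal S)$ for the second smallest eigenvalue of $L$. Each $R$-cover inherits the edge data, giving a specification $\mathcal S_\Omega$. Define

$$
\mu_R(\mathcal S)=\inf_\Omega\lambda_2(\mathcal S_\Omega),\qquad h(\mathcal S)=\max_k|\nu_k|\cdot\max_i\sum_{k\in\mathcal E_i}\overline\alpha_k .
$$

The dimensionless number $h$ measures heterogeneity. It can be taken as zero for identical incrementally output-feedback passive agents.

## III. Main Results

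### A. The certifiable graphs

We first need a centralised criterion whose constants do not change on passing to a cover. The constant 28 below has not been optimised.

**Lemma 1.** *(a) If $\mathcal S$ is synchronising, then $\lambda_2>\min_k|\gamma_k|$. (b) If $(1-28h)\lambda_2>\max_k|\gamma_k|$, then $\mathcal S$ is synchronising.*

*Proof.* (a) Put $g=\min_k|\gamma_k|$. The agents $\dot y_i=gy_i+u_i$ and couplings $\vartheta_k(x)=\underline\alpha_kx$ satisfy Assumptions 1–3, with $\beta_k=-\frac12(y_i(0)-y_j(0))^2$. Let $W=0$, and let $Y(0)$ be an eigenvector for $\lambda_2$. Then $Y(t)=e^{(g-\lambda_2)t}Y(0)$, so (4) requires $\lambda_2>g$.

(b) Put $g=\max_k|\gamma_k|$ and $\Delta=\max_i\sum_{k\in\mathcal E_i}\overline\alpha_k$. Choose $\nu>\max_k|\nu_k|$ with $(1-28\nu\Delta)\lambda_2>g$. Since $\lambda_2\le2\Delta$,

$$
\eta:=4\nu g<8\nu\Delta(1-28\nu\Delta)<\tfrac18 .
$$

We omit the subscript $T$ and write $b$ for nonnegative constants independent of $T$, $W$ and the solution.

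Let $a=\frac1n\sum_iy_i$ and $E=Y-a\mathbf 1$. By Assumption 3, choose $z_i$ with $a+z_i=G_i(-2gz_i)$. For adjacent $i,j$, apply (3) to the inputs $-2gz_i$ and $-2gz_j$. This gives

$$
\|z_i-z_j\|^2\le\eta\big(\|z_i\|^2+\|z_j\|^2\big)+b. \tag{5}
$$

Choose a neighbour $j(i)$ of each node and put $\zeta_i=z_{j(i)}$. By (5), $\|z-\zeta\|^2\le\eta(\|z\|^2+\|\zeta\|^2)+b$. Combining this with $\|z\|^2\le2\|\zeta\|^2+2\|z-\zeta\|^2$ gives $\|z\|^2\le3\|\zeta\|^2+b$. Hence, using (5) again,

$$
\|z-\zeta\|^2\le4\eta\|\zeta\|^2+b,\qquad\|\overline\Lambda^{1/2}D^\top z\|^2\le3\eta\Delta\|\zeta\|^2+b. \tag{6}
$$

Let $J=\langle V,X\rangle$. Assumption 1 and the Cauchy–Schwarz inequality yield

$$
\|\overline\Lambda^{-1/2}V\|^2\le J,\qquad\|\underline\Lambda^{1/2}X\|^2\le J,\qquad\|U\|^2\le2\Delta J.
$$

Since $\langle U,\zeta\rangle=-\langle V,D^\top z\rangle+\langle U,\zeta-z\rangle$, it follows from (6) that $\langle U,\zeta\rangle^2\le J(22\eta\Delta\|\zeta\|^2+b)$. By Young's inequality,

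$$
|\langle U,\zeta\rangle|\le26\nu\Delta J+\tfrac{11}{13}g\|\zeta\|^2+b. \tag{7}
$$

Next apply (3) to $G_i$ with input $u_i$ and $G_{j(i)}$ with input $-2g\zeta_i$, and sum over $i$:

$$
\begin{aligned}
0&\le\langle U+2g\zeta,E-\zeta\rangle+g\|E-\zeta\|^2+\nu\|U\|^2+\eta g\|\zeta\|^2+b\\
&=\langle U,E\rangle-\langle U,\zeta\rangle+g\|E\|^2-(1-\eta)g\|\zeta\|^2+\nu\|U\|^2+b.
\end{aligned}
$$

As $1-\eta>11/13$, inequality (7) gives

$$
-\langle U,E\rangle\le g\|E\|^2+28\nu\Delta J+b.
$$

Put $w=\|\overline\Lambda^{1/2}W\|$. Then $-\langle U,E\rangle=J-\langle V,W\rangle\ge J-w\sqrt J$, and $\sqrt{\lambda_2}\|E\|\le\|\underline\Lambda^{1/2}D^\top Y\|\le\sqrt J+w$. Therefore

$$
(1-28\nu\Delta)J\le w\sqrt J+\frac g{\lambda_2}\big(\sqrt J+w\big)^2+b.
$$

The coefficient of $J$ is larger on the left, so $\sqrt J$ is bounded by an affine function of $w$. This proves (4). ∎

The next lemma is a graph version of a classical comparison [13].

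**Lemma 2.** *For any specification on $\mathcal G$, one has $\mu_R>0$ if and only if $\Pi_R(\mathcal G)$ has property $(\tau)$.*

*Proof.* Positivity of $\mu_R$ does not depend on the gains, so take $\underline\alpha_k=1$. Let $Q$ be the Laplacian quadratic form of $\mathcal G_\Omega$. For $f:\Omega\to\mathbb R$, put $\tilde f(i,a)=f(a)$. Then $Q(\tilde f)$ is the left side of (1). Thus $\mu_R>0$ gives (1) with $c=n\mu_R$.

Conversely, assume (1). Given a function $y$ on $\mathcal G_\Omega$, put $f(a)=y(1,a)$. Each set $\mathcal N\times\{a\}$ carries a copy of the spanning tree, so $|y-\tilde f|^2\le n^2Q(y)$. All degrees are below $n$, whence

$$
Q(\tilde f)\le2Q(y)+4n|y-\tilde f|^2\le(2+4n^3)Q(y).
$$

It follows that $|y-\bar f\mathbf 1|^2\le\big(2n^2+2n(2+4n^3)/c\big)Q(y)$, uniformly in $\Omega$. ∎

**Theorem 1.** *Under Assumptions 1–3, the following hold for every $R\ge1$.*

*(i) If a valid rule of radius $R$ accepts $\mathcal S$, then $\mu_R(\mathcal S)\ge\min_k|\gamma_k|$.*

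*(ii) There is a single valid rule of radius $R$ that accepts every $\mathcal S$ with*

$$
\big(1-28h(\mathcal S)\big)\,\mu_R(\mathcal S)>\max_k|\gamma_k|. \tag{8}
$$

*(iii) A graph $\mathcal G$ is $R$-certifiable if and only if $\Pi_R(\mathcal G)$ has property $(\tau)$.*

*Proof.* (i) Give each node of an $R$-cover the multiplier of its image. Its labelled ball is then isomorphic to that of its image, so the rule accepts every $\mathcal S_\Omega$. Validity and Lemma 1(a) give $\lambda_2(\mathcal S_\Omega)>\min_k|\gamma_k|$. Take the infimum.

(ii) Let the multiplier of a node $x$ consist of a specification $\mathcal S_x$ with numbered nodes, and a node $\varphi(x)$ of it. Node $x$ passes if:

- $\mathcal S_x$ satisfies (8);
- all nodes of $B_R(x)$ hold the same $\mathcal S_x$;
- $\varphi$ maps $B_R(x)$ isomorphically onto $B_R(\varphi(x))$ and preserves the edge data.

A specification satisfying (8) is accepted by letting it describe itself. Conversely, by connectedness, any accepted $\mathcal S'$ is an $R$-cover of one specification $\mathcal S$ satisfying (8). The two have the same $h$ and the same $\max_k|\gamma_k|$, and $\lambda_2(\mathcal S')\ge\mu_R(\mathcal S)$. By Lemma 1(b), $\mathcal S'$ is synchronising.

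(iii) Necessity follows from (i) and Lemma 2. For sufficiency, fix any $\gamma_k<0$ and any sector bounds. By Lemma 2, multiplying the bounds by a large common factor gives $\mu_R>\max_k|\gamma_k|$. Then (8) holds for all sufficiently small $|\nu_k|$. ∎

**Remark 1.** For equal $\gamma_k=\gamma$ and $h\to0$, the centralised threshold is $\lambda_2=|\gamma|$ and the distributed threshold is $\mu_R=|\gamma|$. They coincide if $\Pi_R$ is trivial. The rule in (ii) establishes sharpness and is not meant for implementation.

**Remark 2.** Part (i) also holds if nodes have distinct identifiers, provided the same multipliers must pass under every assignment of identifiers. A designated leader or the exact value of $n$ would rule out the covers, but these are global information. If validity is required only up to some size $\bar n$, cyclic covers show that the gains on a fixed graph with a hole must grow at least like $\bar n^2$.

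**Corollary 1.**

*(a) A graph with a hole is not $R$-certifiable. This includes every graph with fewer than $p-n+1$ short cycles, and every graph with an edge that lies on a cycle but on no short cycle.*

*(b) A unit disc graph in the plane is $1$-certifiable if and only if its triangles span $\ker D$. In that case $\mu_1=\lambda_2$.*

*(c) Fix $0<\varepsilon<1$. With probability tending to one, the random graph $G(n,q)$ is $1$-certifiable if $q\ge\sqrt{(3/2+\varepsilon)\log n/n}$, and is not $1$-certifiable if $2\log n/n\le q\le\sqrt{(3/2-\varepsilon)\log n/n}$.*

*Proof.* Part (a) follows from Theorem 1(iii). The group $\Pi_1$ is the fundamental group of the clique complex. For unit disc graphs it is free [17], so it is either trivial or maps onto $\mathbb Z$. This gives (b).

By [18, Theorems 1.1 and 1.2], with probability tending to one, $\Pi_1$ has property (T) in the first range of (c). In the second range, the clique complex has nonzero first rational cohomology, which means that the graph has a hole. ∎

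In particular, large random regular graphs of fixed degree at least three are not certifiable at any fixed radius, with high probability, even though they are expanders.

### B. No algorithmic condition is complete

**Theorem 2.** *For each $R\ge1$, the set of $R$-certifiable graphs is not recursively enumerable. In particular, $R$-certifiability is undecidable.*

*Proof.* Bridson and Wilton [19, Theorem A] proved that it is undecidable whether a finitely presented group $A$ has a nontrivial finite quotient. Having one is recursively enumerable, so having none is not. It therefore suffices to compute from $A$ a graph that is $R$-certifiable exactly when $A$ has none.

Construct a finite connected simplicial complex $K$ of dimension two with fundamental group $A*A$. Subdivide it barycentrically $m$ times, where $(R+1)(2/3)^m<1/3$, and let $\mathcal G$ be the resulting 1-skeleton.

Along an edge of $\mathcal G$, each barycentric coordinate of $K$ varies by at most $(2/3)^m$. Every point has some coordinate at least $1/3$. Each short cycle therefore lies in the open star of a vertex of $K$ and is contractible in $K$. Since all triangles are short, $\Pi_R(\mathcal G)\cong A*A$.

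If $A$ has no nontrivial finite quotient, neither does $A*A$. Then (1) holds trivially.

If $A$ has a nontrivial finite quotient $F$, then $A*A$ maps onto $F*F$. The kernel of $F*F\to F\times F$ is a nontrivial free group. Thus a finite-index subgroup of $A*A$ maps onto $\mathbb Z$, and the corresponding $R$-cover has a hole. Its $R$-covers are also $R$-covers of $\mathcal G$, so $\mu_R=0$. Theorem 1 completes the proof. ∎

Suppose that a valid rule consists of finitely many polynomial inequalities in the data and multipliers, with rational coefficients computable from the graph. Its feasibility on a given graph is decidable by Tarski's theorem. By Theorem 2, it misses some certifiable graph at every choice of gains.

### C. An explicit rule that is complete for planar graphs

Let $\xi\in\mathbb R^p$ be a vector of edge variables. The multipliers are:

- a scalar $\sigma_k$ for each edge;
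- for each short cycle $C$ and node $i\in C$, a quadratic form $S_{i,C}$ in the variables of the two edges of $C$ at $i$;
- positive numbers $\kappa,g,\nu,\Delta$, which adjacent nodes check to be equal.

At each node $i$, the *LMI rule* requires, for all $\xi$,

$$
\Big(\sum_{k\in\mathcal E_i}d_{ik}\underline\alpha_k\xi_k\Big)^2+\sum_{k\in\mathcal E_i}d_{ik}\sigma_k\xi_k^2-\sum_{C\ni i}S_{i,C}(\xi)\ \ge\ \frac\kappa2\sum_{k\in\mathcal E_i}\underline\alpha_k\xi_k^2. \tag{9}
$$

For each short cycle $C$ through $i$, it requires

$$
\sum_{j\in C}S_{j,C}(\xi)\ge0\quad\text{whenever }\chi_C^\top\xi=0. \tag{10}
$$

Finally, it requires

$$
|\gamma_k|\le g,\quad|\nu_k|\le\nu\quad(k\in\mathcal E_i),\qquad\sum_{k\in\mathcal E_i}\overline\alpha_k\le\Delta,\qquad(1-28\nu\Delta)\kappa>g. \tag{11}
$$

**Proposition 2.** *The LMI rule has radius $R$ and is valid.*

*Proof.* Every check at $i$ takes place in $B_R(i)$. Substitute $\xi=D^\top y$ in (9) and sum over $i$. The $\sigma_k$ cancel, and (10) gives $|Ly|^2\ge\kappa\,y^\top Ly$. Hence $\lambda_2\ge\kappa$, and Lemma 1(b) applies. ∎

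The first step of the next proof follows Hartvigsen and Mardon [20].

**Lemma 3.** *A planar graph without a hole can be built from a spanning tree by adding edges one at a time, so that each new edge closes a short cycle.*

*Proof.* Fix a plane embedding and give $e_k$ the length $1+2^{-k}$. Shortest paths are then unique, and a cycle is short exactly when its length is below $2R+2$. Call a cycle *isometric* if it contains the shortest path between any two of its nodes. Any other cycle is split by a shortest path into two cycles of smaller length. Hence the short isometric cycles span $\ker D$.

Two distinct isometric cycles meet in a path, in a single node or not at all. Each therefore lies on one side of the other, so their interiors are nested or disjoint. Choose a basis $\mathcal B$ of $\ker D$ among the short isometric cycles.

Assign each face to the smallest member of $\mathcal B$ enclosing it. If there is none, assign it to a symbol $\infty$, regarded as enclosing everything. Two faces with the same assignment have the same winding number for every element of $\ker D$. The boundary of a bounded face distinguishes it from all other faces, so the assignment is injective. There are $p-n+2$ faces, so it is bijective. Let $F_C$ be the face assigned to $C$.

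If $\mathcal B\neq\emptyset$, choose $C\in\mathcal B\cup\{\infty\}$ minimal among those enclosing another member. Each member $C'$ inside $C$ encloses only the face $F_{C'}$. The faces inside $C$ are connected across edges, so some edge $e$ separates $F_C$ from such an $F_{C'}$. Only $C'$ encloses exactly one of these two faces. Thus $C'$ is the only member of $\mathcal B$ through $e$.

Delete $e$ and $C'$. The remaining cycles form a basis of the same kind for the connected graph $\mathcal G-e$. Repeat until a tree remains, and reverse the order. ∎

**Theorem 3.** *For a planar graph $\mathcal G$, the following are equivalent:*

*(a) $\mathcal G$ is $R$-certifiable;*

*(b) $\mathcal G$ has no hole;*

*(c) $\Pi_R(\mathcal G)$ is trivial;*

*(d) the LMI rule accepts some specification on $\mathcal G$.*

*Moreover, suppose that every bounded face of some plane embedding is bounded by a short cycle. Then, for every choice of the $\underline\alpha_k>0$, inequalities (9) and (10) are feasible with some $\kappa>0$.*

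*Proof.* Call the multipliers $\sigma,S$ *strict* if (10) holds and the left side of (9) is positive definite on $\mathbb R^{\mathcal E_i}$ for every $i$. Strict multipliers admit some $\kappa>0$. We begin with the last assertion, and suppose that no strict multipliers exist.

*Step 1: Duality.* Set $S_{i,C}=0$ unless $C$ bounds a bounded face. Consider the left sides of (9), together with those of (10) for the bounded faces. The latter are regarded as forms on $Z_C=\{\xi\in\mathbb R^C:\chi_C^\top\xi=0\}$.

As the multipliers vary, these tuples of forms fill an affine subspace that misses the open cone of positive definite tuples. A separating functional is a nonzero tuple of positive semidefinite matrices, and it is nonpositive on the subspace. Regard these matrices as covariances of centred Gaussian vectors $\xi^i\in\mathbb R^{\mathcal E_i}$ and $\xi^C\in Z_C$.

The functional cannot depend on the multipliers, since it is affine in them and bounded above. Hence each edge has the same variance in every vector that involves it. Also, the two coordinates of $C$ at $i$ have the same joint law under $\xi^i$ and $\xi^C$. Setting the multipliers to zero gives

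$$
\sum_{k\in\mathcal E_i}d_{ik}\underline\alpha_k\xi_k^i=0\quad\text{almost surely, for every }i. \tag{12}
$$

Call an edge *active* if its variance is positive. At least one edge is active.

*Step 2: Reduction to a block.* Each bounded face of a block of $\mathcal G$ is a face of $\mathcal G$. Indeed, the face of $\mathcal G$ adjoining one of its edges from inside is bounded by a cycle, and that cycle lies in the block. Cut nodes therefore lie on the outer boundaries of their blocks.

Take a leaf block $\mathcal K$ of the smallest subtree of the block tree containing all blocks with active edges. There is a node $o$ on the outer boundary of $\mathcal K$ such that every active edge at any other node of $\mathcal K$ belongs to $\mathcal K$. By (12), $\mathcal K$ is not a single edge, so it is 2-connected. Let it have $n'$ nodes and $p'$ edges.

*Step 3: Counting corners.* Choose an active edge $(s,t)$ of $\mathcal K$. By [21], $\mathcal K$ has an acyclic orientation whose only source is $s$ and whose only sink is $t$. Give the inactive edges this orientation. Let each Gaussian vector orient its active edges by the signs of its coordinates.

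A *corner* is an incidence of a node with a face of $\mathcal K$, and there are $2p'$ corners. A corner is *straight* if one of its two edges enters the node and the other leaves. For a corner $c$ at $i$, let $q_c$ be the probability that it is straight under $\xi^i$. If $c$ belongs to a bounded face $C$, this probability is the same under $\xi^C$.

Almost surely, every node $i\ne o$ has both an entering and a leaving edge. This follows from (12) if $i$ has an active edge, and from $i\notin\{s,t\}$ otherwise. So $i$ has at least two straight corners.

Almost surely, no bounded face is a directed cycle. This follows from $\xi^C\in Z_C$ if the face has an active edge, and from acyclicity otherwise. So each of the $p'-n'+1$ bounded faces has at least two corners that are not straight.

The outer corner at $o$ enters neither count. Taking expectations gives

$$
2p'=\sum_cq_c+\sum_c(1-q_c)\ \ge\ 2(n'-1)+2(p'-n'+1)+1=2p'+1.
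$$

This contradiction proves that strict multipliers exist.

*Step 4: The equivalences.* Corollary 1 gives (a)⇒(b). Lemma 3 gives (b)⇒(c), because each new generator is a word in earlier ones. Theorem 1 gives (c)⇒(a), and Proposition 2 gives (d)⇒(a).

For (b)⇒(d), follow the construction of Lemma 3. The spanning tree has strict multipliers by Steps 1–3. Suppose that a new edge $e_m$ closes the short cycle $C$. Put $\sigma_m=0$ and

$$
S_{i,C}(\xi)=\delta\sum_{k\in C\cap\mathcal E_i}c_k\xi_k^2,\qquad c_m=-\frac1{2R},\quad c_k=1\ \ (k\ne m),
$$

with zero forms on any other new cycles. Inequality (10) holds by Cauchy–Schwarz. For $\underline\alpha_m=0$ and small $\delta>0$, all node forms are positive definite. They remain so for small $\underline\alpha_m>0$.

Induction gives gains and strict multipliers on $\mathcal G$. Multiplying the gains and $\kappa$ by $\theta>0$, and $\sigma,S$ by $\theta^2$, preserves (9) and (10). Then (11) holds for large $\theta$ and sufficiently small $|\nu_k|$. ∎

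**Remark 3.** Step 3 is the discrete Poincaré–Hopf count of [22], taken in expectation. Averaging is needed because the local Gaussian vectors need not come from one global vector. The proof gives no lower bound on $\kappa/\lambda_2$, so the LMI rule may need more gain than the rule of Theorem 1(ii).

## IV. A Case Study: Goodwin Oscillators

Theorem 1(i) uses a worst-case linear agent. We first show that, for oscillators with a nondegenerate periodic solution, a hole remains an obstruction even if the nodes know their exact models. The construction is a network analogue of the long waves of Kopell and Howard [23].

**Proposition 3.** *Let $\mathcal G$ have a hole, and let the agents be $\dot x_i=f_i(x_i,u_i)$, $y_i=\ell_i(x_i)$, with $f_i,\ell_i,\vartheta_k$ of class $C^2$. Suppose that, for $W=0$, the network has a periodic solution on which $y_1$ is not constant and for which $1$ is an algebraically simple Floquet multiplier. Then some $R$-cover, carrying copies of the same agents and couplings, has a periodic solution that violates (4) with $W=0$.*

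*Proof.* Take a surjection $\Pi_R\to\mathbb Z$. For $e_k=(i,j)$, let $m_{ij}=-m_{ji}$ be the image of $s_k$, and put $\vartheta_{ij}(x)=\vartheta_k(x)$ and $\vartheta_{ji}(x)=-\vartheta_k(-x)$.

On the cover with $\Omega=\mathbb Z/N\mathbb Z$, seek a solution $x_{(i,a)}(t)=\psi_i(\omega t+a/N)$ with $\psi$ of period one. With $s=1/N$, the equations become

$$
\omega\psi_i'(\theta)=f_i\Big(\psi_i(\theta),\,-\sum_{j\sim i}\vartheta_{ij}\big(\ell_i(\psi_i(\theta))-\ell_j(\psi_j(\theta+m_{ij}s))\big)\Big).
$$

At $s=0$, the given periodic solution provides a solution $(\psi^0,\omega^0)$. Add the phase condition $\int_0^1(\psi-\psi^0)^\top(\psi^0)'\,d\theta=0$.

Regard the equations as a map from periodic $C^1$ functions to periodic $C^0$ functions. Translation depends norm-continuously on $s$ as an operator from $C^1$ to $C^0$. Thus the map and its derivative in $(\psi,\omega)$ are jointly continuous. The derivative is invertible at $(\psi^0,\omega^0,0)$ because the Floquet multiplier is simple. The implicit function theorem gives solutions $\psi^N\to\psi^0$ for large $N$.

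If all outputs on the cover agreed, $\ell_1\circ\psi_1^N$ would have period $1/N$. This is impossible for large $N$, since its uniform limit is not constant. The disagreement is therefore periodic and nonzero, so its truncated norm is unbounded. ∎

Now consider five Goodwin oscillators with the kinetic parameters of [5]:

$$
\dot x_{i,1}=-0.5x_{i,1}+\frac1{1+x_{i,3}^{14}}+b_iu_i,\qquad\dot x_{i,2}=-x_{i,2}+1.5x_{i,1},\qquad\dot x_{i,3}=-x_{i,3}+1.5x_{i,2}.
$$

The outputs are $y_i=x_{i,1}$, and we take $|b_i-1|\le0.01$. The Hill function has Lipschitz constant $\delta<3.52$, so Assumption 3 holds. By [5, Proposition 2], inequality (3) holds with $\nu_k=-\frac14\max_i(b_i-1)^2$ and $\gamma_k=-3.75-\delta^2$. We may therefore use $\nu_k=-2.5\times10^{-5}$ and $\gamma_k=-16.2$. Let the couplings be arbitrary nonlinearities in the sector $[50,100]$.

First connect the oscillators in a path, with $d_{kk}=1$ and $d_{k+1,k}=-1$, and let $R=1$. Take $\kappa=19$ and $\sigma=2500\,(-0.81,-0.19,0.19,0.81)$. After division by $2500$, the differences between the two sides of (9) at nodes 1, 2 and 3 are

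$$
0,\qquad1.62\xi_1^2-2\xi_1\xi_2+0.62\xi_2^2,\qquad(\xi_2-\xi_3)^2.
$$

These forms are nonnegative, and nodes 4 and 5 follow by symmetry. With $\Delta=200$, the last inequality of (11) reads $0.86\times19=16.34>16.2$. The LMI rule thus certifies the path.

Now add one link to close the ring. The algebraic connectivity rises from about $19.1$ to about $69.1$, and the ring synchronises by Lemma 1. However, it has a hole. By Corollary 1, no valid rule of radius one accepts it, with these gains or any others. Adding a link can therefore improve connectivity and yet make distributed certification impossible.

## V. Conclusion

For well-posed agents with a shortage of relative passivity on every link, a graph admits an anonymous synchronisation condition of radius $R$, for some choice of parameters, exactly when $\Pi_R$ has property $(\tau)$. The role of algebraic connectivity passes to its infimum over the covers that the nodes cannot distinguish from the graph. Certifiability is undecidable in general. For planar graphs it reduces to the absence of holes and is achieved by local LMIs. How much additional gain those LMIs require remains open.
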